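# THE BEST REGRET OF SOFTMIX WITH DIMINISHING EXPLORATION IS OF ORDER $\log^{3/2}T$

Claude

*Autonomous unpublished manuscript*

The stochastic multi-armed bandit algorithm SOFTMIX, which is EXP3 with time-varying stepsizes, is known to have $O(\log^2T)$ regret. Abdulla and Bhatnagar reached $O(\log T)$ by moving the stepsize inside the sum of estimated rewards. We ask whether that change was necessary, or whether better stepsizes would have served equally well. Exactly half of the gain in the exponent turns out to be available through tuning. We give stepsizes with regret $O(\log^{3/2}T)$, and find the exact exploration level below which their regret jumps to $\exp(\Theta(\sqrt{\log T}))$. We then prove that no non-increasing exploration rate improves on the order $\log^{3/2}T$, whatever the learning rates. A version that needs no knowledge of the gaps is also given. When losses are estimated instead of rewards, the best order for non-increasing stepsizes becomes $\log T\log\log T$.

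**Key words** : Multi-armed bandits; exponential weights; importance sampling; large deviations.

## 1. INTRODUCTION

SOFTMIX was proposed by Cesa-Bianchi and Fischer [4] as a form of EXP3 [3] for stochastic rewards. There are $K\ge2$ arms with independent rewards $X_k^i\in[0,1]$, whose law depends only on the arm $i$ and has mean $\mu_i$. Arm 1 is the unique best arm. Put $\Delta_i=\mu_1-\mu_i$, $\Delta=\min_{i\ne1}\Delta_i$ and $D=\sum_i\Delta_i$. At step $k$, arm $i$ is pulled with probability

$$\phi_k^i=(1-\gamma_k)q_k^i+\frac{\gamma_k}{K},\qquad q_k^i=\frac{e^{\eta_kS_k^i}}{\sum_je^{\eta_kS_k^j}},\qquad S_k^i=\sum_{s<k}\hat X_s^i. \tag{1}$$

Here $\hat X_k^i=X_k^iI_k^i/\phi_k^i$, and $I_k^i$ indicates that arm $i$ was pulled. The stepsizes $\gamma_k\in[0,1]$ and $\eta_k\in[0,\infty)$ are fixed in advance. We call $S_k^i$ the *score* of arm $i$, and write $\epsilon_k=\gamma_k/K$ and $c_k=k\epsilon_k$. The expected regret is $R_T=\sum_{k\le T}\sum_i\Delta_iE(\phi_k^i)$.

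Given a positive lower bound $d$ on $\Delta$, the choice in [4] has $c_k\sim5d^{-2}\log k$ and gives $R_T=O(\log^2T)$.

### 1.1 *The Position of the Stepsize*

The algorithm SAMWMIX of Abdulla and Bhatnagar [1] replaces the exponent $\eta_kS_k^i$ by $\sum_{s<k}\eta_s\hat X_s^i$. It has logarithmic regret with non-increasing stepsizes. To recall their argument with convenient constants, take $\epsilon_k=\min(1/K,16/(d^2k))$ and $\eta_k=d\epsilon_k/4$. The conditional mean of $\exp(\eta_k(\hat X_k^i-\hat X_k^1))$ is at most

$$1-\eta_kd+2\eta_k^2/\epsilon_k=1-d^2\epsilon_k/8 .$$

Hence $E(q_k^i)=O(k^{-2})$ for $i\neq 1$, and $R_T=O(\log T)$.

This compares two upper bounds, obtained with different stepsizes. It leaves open how much is due to the position of $\eta$. We therefore ask: *what is the smallest regret that (1) itself can have?*

The following heuristic explains the answer. To suppress a suboptimal arm, (1) needs $\eta_k$ of order at least $\log k/k$. One exploratory pull can then multiply the weight of that arm by $\exp(\Theta(\log k/c_k))$. This matters only if the weight has already risen to about $1/k$, which has probability $\exp(-\Theta(c_k))$. The two effects balance when $c_k$ is of order $\sqrt{\log k}$. In SAMWMIX, by contrast, one pull changes a weight by a bounded factor.

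### 1.2 *Survey of Related Work*

The order $\log^2T$ recurs in later work on exponential weights with importance sampling. Seldin and Slivkins [11] obtain it for the loss-based algorithm EXP3++ when the gaps are known, and Seldin and Lugosi [10] obtain it with estimated gaps. It is also the order that Jin, Liu and Luo [8] prove for the Shannon entropy regularizer with adaptive learning rates. Logarithmic regret is available with a different regularizer [13]. These works also give adversarial guarantees, which we do not consider. We know of no earlier bound for (1) below $\log^2T$, and of no lower bound above $\log T$ that allows arbitrary learning rates.

The closest negative result is that of Cesa-Bianchi, Gentile, Lugosi and Neu [5]. They show that Boltzmann exploration on *empirical means*, without uniform exploration, fails for monotone learning rates. Step 2 in the proof of Theorem 3 adapts their idea of locking out the best arm after a bad start.

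The exponents of SOFTMIX and SAMWMIX correspond to follow-the-regularized-leader and mirror descent, respectively. With varying stepsizes, mirror descent can be strictly worse against adversarial losses [9] and corrupted losses [2]. A separation for a different notion of regret is given in [12]. Our separation concerns ordinary regret on stochastic bandits, and it favours mirror descent.

1.2.1 *Contributions and Outline* :

1. Stepsizes for which (1) has regret of order $\log^{3/2}T$, with the regret determined up to a bounded term (§2).
2. The exact exploration threshold for these stepsizes, and the growth of the regret below it (§3).
3. A matching lower bound for every non-increasing $\gamma_k$ and every $\eta_k$ (§4).
4. A version that does not need $d$, and a proof that it must lose more than a constant factor (§5).
5. The optimal order $\log T\log\log T$ for the loss-based version (§6).

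## 2. SOFTMIX WITH REDUCED EXPLORATION

We realize step $k$ with an independent coin. With probability $\gamma_k$ the step is *uniform*, and the arm is chosen uniformly. Otherwise the arm is drawn from $q_k$. Let $\mathcal F_k$ be generated by the steps before $k$. Given $\mathcal F_k$, the estimate $\hat X_k^i$ has mean $\mu_i$ and second moment at most $1/\phi_k^i$.

Define $G_k^i=S_k^1-S_k^i$ and $w_k^i=\exp(-\eta_kG_k^i)$. An arm *leads* if its score is maximal. From (1),

$$q_k^i\le w_k^i,\qquad \epsilon_k\le\phi_k^i\le\epsilon_k+w_k^i,\qquad \phi_k^i\ge w_k^i/K\ \text{ if arm 1 leads}. \tag{2}$$

We use Freedman's inequality [7] in the following form. If $M$ is a sum of at most $\ell$ martingale differences, each with absolute value and conditional variance at most $B$, then for $x>0$,

$$P(M\ge x)\le\exp\Big(-\frac{x^2}{2B(\ell+x)}\Big). \tag{3}$$

For positive non-increasing $\epsilon_k$, the choice $B=1/\epsilon_k$ gives, for $u<k$ and $\rho>0$,

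$$P\big(|S_k^i-S_u^i-\mu_i(k-u)|\ge\rho k\mid\mathcal F_u\big)\le2\exp\Big(-\frac{c_k\rho^2}{2(1+\rho)}\Big). \tag{4}$$

The proposed stepsizes have parameters $a,b>0$ and $0\le\alpha\le1/2$. For $k\ge3$,

$$\eta_k=\frac{a_k\log k}{k},\quad a_k=a\log^\alpha k,\qquad \gamma_k=\min\Big(1,\frac{Kb\log^{1/2+\alpha}k}{k}\Big), \tag{5}$$

and the first two steps use the values at $k=3$. The main case is $\alpha=0$, where we assume $a>1/\Delta$. Positive $\alpha$ is used only in §5. In either case we fix $g>0$ such that $\Delta-1/a_k\ge4g$ for large $k$. Note that $kw_k^i\le1$ is equivalent to $G_k^i\ge k/a_k$.

Let $x_i$ be the essential supremum of the reward of arm $i$. An event indexed by $n$ is *overwhelming* if its complement has probability $O(n^{-r})$ for every $r$. Asymptotic statements are for a fixed instance and fixed stepsizes, and inequalities involving $n$ are asserted for large $n$.

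The first lemma says that a weight can exceed $1/k$ by little more than the effect of one exploratory pull. Above that level the arm is sampled often, so its score has little noise.

***Lemma* 1** — *Under (5), the following events are overwhelming.*

*(a) For a fixed $\delta>0$, some $k\in(n,n^{1+\delta}]$ has $kw_k^i\le1$ for all $i\ne1$.*

*(b) At every $k\ge n$ arm 1 leads, and for all $i\ne1$,*
$$kw_k^i\le(\log k)^5\exp\Big(\frac{ax_i}{b}\sqrt{\log k}\Big).$$

*(c) For every $k\ge n$, $|S_k^1-\mu_1k|\le k^{3/4}$.*

PROOF : (a) Let $n_j=n\lceil\log^3n\rceil^j$ for $0\le j\le J$, where $J$ is the largest index with $n_J\le n^{1+\delta}$. Then $J\ge\delta\log n/(4\log\log n)$. By (4) with $\rho=\log^2n$, it is overwhelming that $|S_{n_j}^i|\le2n_j\log^2n$ for all $i$ and $j$.

Call $j\ge1$ *good* if every score increment from $n_{j-1}$ to $n_j$ is within $gn_j$ of its mean. Given the past, (4) shows that $j$ fails to be good with probability at most $2Ke^{-g^2c_n/4}$. Thus

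$$P(\text{no }j\text{ is good})\le\big(2Ke^{-g^2c_n/4}\big)^J. \tag{6}$$

Since $c_n\ge b\sqrt{\log n}$, the existence of a good $j$ is overwhelming. For such a $j$ and all $i\ne1$,

$$G_{n_j}^i\ge\Delta(n_j-n_{j-1})-2gn_j-4n_{j-1}\log^2n\ge(\Delta-3g)n_j\ge n_j/a_{n_j}.$$

(b) Put $U_k=(\log k-4\log\log k)/\eta_k$ and $Y_k^i=U_k-G_k^i$, so that

$$\log(kw_k^i)=4\log\log k+\eta_kY_k^i. \tag{7}$$

We have $U_k\sim k/a_k$, and $0\le U_{k+1}-U_k\le\Delta-3g$ for large $k$. By (a), we may assume that some $\tau\in(\lfloor\sqrt n\rfloor,n]$ has $Y_\tau^i<0$ for all $i\ne1$. Let $\sigma$ be the first $k>\tau$ at which some $i\ne1$ satisfies

$$Y_k^i>1+\frac{x_i}{\epsilon_k}+\frac{k}{\log^2k}. \tag{8}$$

The right side is $o(U_k)$, so arm 1 leads throughout $[\tau,\sigma)$. Also $\eta_k/\epsilon_k=(a/b)\sqrt{\log k}$ for large $k$, and $\eta_kk/\log^2k\to0$. By (7), it therefore suffices to show that $\sigma=\infty$ is overwhelming.

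Suppose that $\sigma=k$ and that (8) holds for arm $i$. Let $u$ be the last time in $[\tau,k)$ with $Y_u^i<0$. Then $Y_{u+1}^i\le1+x_i/\epsilon_k$, and so $Y_k^i-Y_{u+1}^i>k/\log^2k$.

For $u<s<k$, arm 1 leads and $Y_s^i\ge0$. By (2) and (7), both $\phi_s^1$ and $\phi_s^i$ are then at least $1/B$, where $B=Kk/\log^4k$. Define

$$M_s=(\hat X_s^i-\hat X_s^1+\Delta_i)\,\mathbf 1\{\phi_s^1,\phi_s^i\ge1/B\}.$$

These are martingale differences with absolute value and conditional variance at most $2B$. For $u<s<k$ we have $Y_{s+1}^i-Y_s^i\le M_s-3g$. With $\ell=k-u-1$, it follows that

$$\sum_{u<s<k}M_s\ge x:=3g\ell+k/\log^2k .$$

Since $\ell+x\le x/g$, inequality (3) bounds the probability of this event, for fixed $u,k,i$, by $\exp(-g\log^2k/(4K))$. Summing over $i$, over $u<k$ and over $k\ge\sqrt n$ proves (b).

(c) Let $m=\lceil\sqrt k\rceil$. By (b) and (4), it is overwhelming in $k$ that arm 1 leads from step $m$ onwards and that $S_m^1\le2m\log^2k$. Apply (3), with $B=K$ and $x=k^{3/4}/2$, to both signs of $\sum_{m\le s<k}(\hat X_s^1-\mu_1)\mathbf 1\{\phi_s^1\ge1/K\}$. Then sum the failure probabilities over $k\ge n$. □

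We next find the probability that a suboptimal score rises to a given level. Define

$$\Lambda_i(\theta)=\int_0^1\frac{E(e^{\theta uX_1^i})-1}{u}\,du,\qquad \Lambda_i^*(y)=\sup_\theta\{\theta y-\Lambda_i(\theta)\}.$$

The function $\Lambda_i$ is smooth and convex, with $\Lambda_i'(0)=\mu_i$. If $x_i>0$, it grows faster than linearly as $\theta\to\infty$. Then $\Lambda_i^*$ is finite, positive, increasing and continuous on $(\mu_i,\infty)$, and there the supremum may be restricted to $\theta\ge0$. If $x_i=0$, the score of arm $i$ is always zero and $\Lambda_i^*=\infty$ on that interval.

Let $\xi_s$ indicate that step $s$ is uniform and selects arm $i$. These indicators are independent, with means $\epsilon_s$.

***Lemma* 2** — *Assume (5), and let $x_i>0$, $y>\mu_i$ and $0<\delta<1$. Put $W_n=\sum_{n^{1-\delta}\le s<n}\xi_sX_s^i/\epsilon_s$. Then*

$$P(S_n^i\ge yn)\le e^{-c_n(\Lambda_i^*(y)-o(1))},\qquad P(W_n>yn)\ge e^{-c_n(\Lambda_i^*(y)+o(1))}.$$

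PROOF : Fix $\theta$ and let $f(u)=(E(e^{\theta uX_1^i})-1)/u$, which extends continuously to $[0,1]$. We have $\epsilon_n/\epsilon_s\le1$ for $s<n$, and $\epsilon_n/\epsilon_{\lceil un\rceil}\to u$ for $0<u\le1$. By bounded convergence,

$$\sum_{s<n}\epsilon_nf(\epsilon_n/\epsilon_s)=c_n(\Lambda_i(\theta)+o(1)). \tag{9}$$

For $z\ge0$, the function $\phi\mapsto\phi(e^{z/\phi}-1)$ is non-increasing. Hence for $\theta\ge0$,

$$E(e^{\theta\epsilon_n\hat X_s^i}\mid\mathcal F_s)\le1+\epsilon_nf(\epsilon_n/\epsilon_s).$$

Markov's inequality, (9) and optimization over $\theta$ give the first bound.

The summands of $W_n$ are independent, and $E(e^{\theta\epsilon_n\xi_sX_s^i/\epsilon_s})=1+\epsilon_nf(\epsilon_n/\epsilon_s)$ for every real $\theta$. So (9) also gives $c_n^{-1}\log E(e^{\theta c_nW_n/n})\to\Lambda_i(\theta)$. This limit is finite and differentiable on the real line. By the Gärtner–Ellis theorem [6, Theorem 2.3.6], $W_n/n$ therefore obeys the large deviation principle with speed $c_n$ and rate $\Lambda_i^*$. Its lower bound for the set $(y,\infty)$ is the second claim. □

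For $\alpha=0$ and $a>1/\Delta$, define

$$y=\mu_1-\frac1a,\qquad b^*=\max_{i\ne1}\sqrt{\frac{ax_i}{\Lambda_i^*(y)}},\qquad \Gamma=\max_{i\ne1}\Big(\frac{ax_i}{b}-b\Lambda_i^*(y)\Big).$$

Thus $\Gamma<0$ when $b>b^*$, and $\Gamma>0$ when $b<b^*$.

***Theorem* 1** — *Use (5) with $\alpha=0$, $a>1/\Delta$ and $b>b^*$. Then*

$$R_T=\tfrac23\,bD\log^{3/2}T+O(1).$$

*The choice $a=2/d$, $b=5d^{-3/2}$ meets these conditions on every instance with $\Delta\ge d$.*

PROOF : Fix $i\ne1$ and $0<\delta<y-\mu_i$. If Lemma 1(c) holds at $k$ and $S_k^i<(y-\delta)k$, then $w_k^i\le k^{-1-a\delta/2}$. If instead $S_k^i\ge(y-\delta)k$, we bound $w_k^i$ by Lemma 1(b) and the probability of this case by Lemma 2. Hence

$$E(q_k^i)\le O(k^{-2})+k^{-1-a\delta/2}+\frac1k\exp\Big(\Big[\frac{ax_i}{b}-b\Lambda_i^*(y-\delta)+o(1)\Big]\sqrt{\log k}\Big), \tag{10}$$

where the last term is absent if $x_i=0$. For small $\delta$ the bracket has a negative limit, so $\sum_kE(q_k^i)<\infty$. Thus $R_T=D\sum_{k\le T}\epsilon_k+O(1)$, which is the stated formula.

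For $0\le\theta\le1$ we have $\Lambda_i(\theta)\le\theta\mu_i+\theta^2/2$. If $a=2/d$, then $y-\mu_i\ge d/2$, and taking $\theta=d/2$ gives $\Lambda_i^*(y)\ge d^2/8$. Therefore $b^*\le4d^{-3/2}$. □

## 3. SOFTMIX BELOW THE THRESHOLD

The constant $b^*$ is exact on every instance. Below it, the regret exceeds every power of $\log T$.

***Theorem* 2** — *Use (5) with $\alpha=0$, $a>1/\Delta$ and $b<b^*$. Then*

$$R_T=\exp\big((\Gamma+o(1))\sqrt{\log T}\big).$$

PROOF : The upper bound follows by summing (10) and letting $\delta\to0$.

For the lower bound, fix an arm $i$ attaining $\Gamma$, and let $0<\delta<x_i/2$. Write $G_k=G_k^i$, $L=\sqrt{\log n}$ and $n_0=\lceil n^{1-\delta}\rceil$. Let $\mathcal G$ be the overwhelming event that Lemma 1(a) holds for $n$, and that (b) and (c) hold from step $n_0$ onwards.

We first bring the weight of arm $i$ to about $1/k$. Suppose that $\mathcal G$ holds and $W_n>(y+\delta)n$. Then $G_k<k/a$ for some $k\in[n_0,n]$. Otherwise (2) would give $\phi_s^i\le\epsilon_s+1/s=(1+o(1))\epsilon_s$ throughout this interval. That would imply $S_n^i\ge(y+\delta/2)n$, and hence $G_n<n/a$, a contradiction.

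By Lemma 1(a), the inequality $G_k\ge k/a$ holds again by time $n^{1+\delta}$. While arm 1 leads, $G_k$ rises by at most $K$ per step. So the stopping time

$$\tau=\min\{k\ge n_0:|G_k-k/a|\le K\}$$

is at most $n^{1+\delta}$. Lemma 2 now gives

$$P(\tau\le n^{1+\delta})\ge\exp\big(-bL(\Lambda_i^*(y+\delta)+o(1))\big). \tag{11}$$

We next add one pull. Put $m=\lfloor\tau/\log\tau\rfloor$. Let $\mathcal E$ be the event that $\tau\le n^{1+\delta}$, that arm $i$ is pulled during $[\tau,\tau+m)$, and that its first such pull has reward above $x_i-\delta$. On $\{\tau\le n^{1+\delta}\}$,

$$P(\mathcal E\mid\mathcal F_\tau)\ge\big(1-(1-\epsilon_{2\tau})^m\big)P(X_1^i>x_i-\delta)\ge1/\log n .$$

Thus $P(\mathcal E\cap\mathcal G)$ also obeys the lower bound in (11).

On $\mathcal E\cap\mathcal G$, let $s$ be the time of that first pull. Since $G_s\ge\tau/a-K$, we have $sw_s^i=O(1)$, and therefore $\phi_s^i=(1+o(1))\epsilon_\tau$. For each $k\in[\tau+m,\tau+2m)$,

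$$G_k\le k/a+3Km-(x_i-\delta)/\phi_s^i .$$

As $\eta_km=O(1)$, this yields

$$\log(kw_k^i)\ge(1-o(1))(x_i-\delta)\frac ab\sqrt{\log\tau}.$$

Sum the inequality $\phi_k^i\ge w_k^i/K$ over these $m$ steps and take expectations. For $T\ge2n^{1+\delta}$ we obtain

$$\log R_T\ge L\Big[(x_i-\delta)\frac ab\sqrt{1-\delta}-b\Lambda_i^*(y+\delta)-o(1)\Big].$$

Choose $n=\lfloor(T/2)^{1/(1+\delta)}\rfloor$, let $T\to\infty$, and then let $\delta\to0$. □

For example, take two Bernoulli arms with means $0.9$ and $0.5$, and let $a=10$. Then $\Lambda_2^*(0.8)\approx0.145$, and the two regimes meet at $b^*\approx8.3$.

## 4. SOFTMIX WITH ARBITRARY LEARNING RATES

We now drop the form (5). For $0<v\le1$, define an instance $\mathcal I_v$ as follows:

- Arm 1 pays $v$ with probability $7/8$, and otherwise pays $0$.
- Arm 2 pays $v/2$ or $v$ with equal probabilities.
- Any other arms pay $0$.

The smallest gap is $v/8$. Giving arm 2 two positive rewards will let us choose where its score lands after a pull.

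***Theorem* 3** — *Let $\gamma_k$ be non-increasing, let $\eta_k\ge0$ be arbitrary, and let $h\ge1$. Suppose that $R_T\le\exp(\frac13\sqrt{\log T})$ for all large $T$ on each $\mathcal I_v$ with $v\in\{1,\frac12,\frac1{2h^2}\}$. Then for all large $k$,*

$$\epsilon_k\ge\frac{h\sqrt{\log k}}{2000\,k}.$$

*Consequently, $R_T\ge\frac{hD}{3000}\log^{3/2}T-O(1)$ on every instance.*

PROOF : Write $G_k=S_k^1-S_k^2$. All other scores are zero, so

$$\frac1K\min(1,e^{-\eta_kG_k})\le\phi_k^2\le\epsilon_k+e^{-\eta_kG_k}. \tag{12}$$

Let $N_T$ be the expected number of suboptimal pulls up to step $T$. On the stated instances, $N_T=O(\exp(\frac13\sqrt{\log T}))$.

*Step 1: The learning rate is rarely small.* The identity $E(|I_s^1/\phi_s^1-1|\mid\mathcal F_s)=2(1-\phi_s^1)$ gives $E|S_k^1-\sum_{s<k}X_s^1|\le2N_k$. Hence, on each stated instance and for large $k$,

$$P(S_k^1>1.1vk)\le k^{-1/2}. \tag{13}$$

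Call step $k$ *hot* if $\eta_k<1.5h^2\log k/k$, and *cold* otherwise. Take $v=1/(2h^2)$. By (12) and (13), a large hot step has $E(\phi_k^2)\ge k^{-0.825}/(2K)$. The bound on $N_T$ then shows that only $O(T^{0.9})$ steps up to $T$ are hot. In particular, $\sum_{k\text{ hot}}1/k<\infty$.

*Step 2: We have $\sum_k\epsilon_k=\infty$.* Suppose otherwise, and consider $\mathcal I_1$. With positive probability, every step before $n$ pulls arm 2 and receives reward 1. Condition on this event, so that $S_n^2\ge n-1$ and $S_n^1=0$.

Let $\sigma$ be the first $k\ge n$ with $S_k^2-S_k^1<0.7k$. Each of the following has conditional probability tending to one as $n\to\infty$:

- $S_k^2\ge0.73k$ for all finite $k\in[n,\sigma]$. This follows from (3) and a union bound, because $\phi_k^2\ge1/K$ on $[n,\sigma)$.
- Arm 1 is not pulled at any cold step of $[n,\sigma)$. At such a step, $\phi_k^1\le\epsilon_k+k^{-1.05}$, and this is summable.
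- $\sum_{s\ge n,\ s\text{ hot}}\hat X_s^1/s\le0.01$. This follows from Step 1 and Markov's inequality.

Together they give $S_k^2-S_k^1\ge0.72k$ for all finite $k\in[n,\sigma]$, which forces $\sigma=\infty$. So arm 2 leads forever with positive probability. The regret is then linear, a contradiction.

*Step 3: Exploration cannot stay at an intermediate level.* Put $L=h\sqrt{\log n}$ and $c=c_n$. We show that for large $n$ it is impossible to have both

$$\epsilon_{2n}\ge\epsilon_n/4\qquad\text{and}\qquad\log^{-2}n\le c\le L/1000. \tag{14}$$

Assume (14), and note that $c\ge L^{-4}$. Let $m=\lfloor n/L\rfloor$ and $t_j=n+jm$. Block $j$ is $[t_j,t_{j+1})$, for $0\le j<\lfloor L\rfloor$.

Give each cold step $k\in[n,2n]$ the level $z_k=\log(1/\epsilon_n)/\eta_k$. It lies in $(0,2n]$ and satisfies $e^{-\eta_kz_k}=\epsilon_n$. Let $Z_j$ be a median of the levels in block $j$. By Step 1, the block has at least $m/3$ cold steps with $z_k\le Z_j$, and at least $m/3$ with $z_k\ge Z_j$.

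Call block $j$ *low* if $G_{t_j}\le Z_j-4m$, and *high* if $G_{t_j}\ge Z_j+4m$. Call it *decided* in either case. We prove three claims, working with $v\in\{1,\frac12\}$.

*(i) Given $\mathcal F_{t_j}$, a low block contains at least $e^L$ pulls of arm 2 in expectation.*

By Markov's inequality, with conditional probability at least $1/2$ the score $S^1$ gains at most $2m$ in the block. In that case $G_k\le z_k-2m$ at $m/3$ or more cold steps. At these steps $\eta_k\ge0.75L^2/n$, so (12) gives $\phi_k^2\ge\epsilon_ne^{1.4L}/K$. The expected number of pulls is therefore at least $m\epsilon_ne^{1.4L}/(6K)\ge e^L$.

*(ii) Let block $j$ be high, with $j+1<\lfloor L\rfloor$. With conditional probability at least $c/(100L)$, block $j+1$ is decided and $G_{t_{j+1}}\le G_{t_j}-n/(12c)$.*

Take a cold step $s$ of block $j$ with $z_s\le Z_j$. With conditional probability at least $1/2$, the sum $S^1+S^2$ gains at most $4m$ in the part of the block before $s$. In that case $G_s\ge z_s$, so $\epsilon_n/4\le\phi_s^2\le2\epsilon_n$.

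A pull of arm 2 at step $s$ would add either $v/(2\phi_s^2)$ or $v/\phi_s^2$ to its score. Both amounts, and their difference, are at least $n/(8c)\ge125m$. We can thus choose an $\mathcal F_s$-measurable reward $x\in\{v/2,v\}$ such that

$$|G_{t_j}-x/\phi_s^2-Z_{j+1}|\ge12m .$$

Let $\mathcal E_s$ be the event that $S^1+S^2$ gains at most $4m$ in the block before $s$, that arm 2 is pulled at $s$ with reward $x$, and that $S^1+S^2$ gains at most $4m$ in the block after $s$. Successive conditioning gives

$$P(\mathcal E_s\mid\mathcal F_{t_j})\ge\frac12\cdot\frac{\epsilon_n}{8}\cdot\frac12 .$$

The events $\mathcal E_s$ are disjoint, because the gain at step $s$ exceeds $4m$. Their union therefore has conditional probability at least $m\epsilon_n/96\ge c/(100L)$. On $\mathcal E_s$, the value $G_{t_{j+1}}$ is within $8m$ of $G_{t_j}-x/\phi_s^2$. This proves (ii).

*(iii) Let $j^*=\lfloor L/2\rfloor$. For some $v\in\{1,\frac12\}$ and some $j\in\{0,j^*\}$, with probability at least $L^{-5}$ block $j$ is decided and $G_{t_j}\le3n$.*

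Let $\pi_v$ be the probability under $\mathcal I_v$ that at least one of these two blocks is decided. Put $Q=G_{t_{j^*}}-G_{t_0}$ and $z=Z_{j^*}-Z_0$. The number $z$ does not depend on $v$, and $|z|\le2n$. If neither block is decided, then $|Q-z|\le8m$.

We have $E(Q)=(v/16+o(1))n$ and $\operatorname{Var}(Q)\le8n/\epsilon_n\le8n^2L^4$. Thus $E((Q-z)^2)\le9n^2L^4$, and the Cauchy–Schwarz inequality gives

$$|E(Q)-z|\le8m+3nL^2\sqrt{\pi_v}.$$

The two values of $E(Q)$ differ by $(1/32+o(1))n$. So $\pi_v\ge(200L^2)^{-2}$ for one of the two instances. By (13), the event $S_{2n}^1>3n$ has probability at most $n^{-1/2}$. Removing it proves (iii).

Now start from the block given by (iii), and apply (ii) until a low block is reached. A high block has $G_{t_j}>0$, so at most $36c+1\le0.036L+1$ applications are needed. There are enough blocks for this. By (i),

$$N_{2n}\ge L^{-5}\Big(\frac{c}{100L}\Big)^{36c+1}e^L .$$

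For $u=c/L\le10^{-3}$ we have $36u\log(100/u)\le0.42$. Hence

$$N_{2n}\ge\frac{e^{0.58L}}{100L^{10}}\ge e^{L/2}.$$

This contradicts the bound on $N_{2n}$, so (14) is impossible.

*Step 4: Conclusion.* Let $n$ range over large powers of 2. Monotonicity gives $c_{2n}\le2c_n$. If $c_n\le h\sqrt{\log n}/1000$, then Step 3 gives

$$c_{2n}\le\max(c_n/2,\ 2\log^{-2}n).$$

In particular, the same hypothesis holds at $2n$, and hence at all later powers of 2. The recursion then gives $\sum_jc_{2^j}<\infty$. Since $\sum_k\epsilon_k\le\sum_{j\ge0}c_{2^j}$, this contradicts Step 2.

Thus $c_n>h\sqrt{\log n}/1000$ at every large power of 2. Monotonicity gives the stated bound on $\epsilon_k$. The regret bound follows from $R_T\ge D\sum_{k\le T}\epsilon_k$. □

Taking $h=1$ shows that no such stepsizes give $R_T=o(\log^{3/2}T)$ on both $\mathcal I_1$ and $\mathcal I_{1/2}$. SAMWMIX with $d=1/16$ has logarithmic regret on both. The change made in [1] is therefore worth a factor of exact order $\sqrt{\log T}$.

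## 5. BLIND SOFTMIX

Following [1], we call an algorithm *blind* if it is given no lower bound $d$ on the gaps.

***Theorem* 4** — *Use (5) with $a=b=1$ and $0<\alpha\le1/2$. Then on every instance,*

$$R_T=\frac{D}{3/2+\alpha}\log^{3/2+\alpha}T+O(1).$$

*No stepsizes with non-increasing $\gamma_k$ give $R_T=O(\log^{3/2}T)$ on every instance.*

PROOF : Fix $i\ne1$ and $y'\in(\mu_i,\mu_1)$. If Lemma 1(c) holds at $k$ and $S_k^i<y'k$, then $w_k^i\le k^{-2}$ for large $k$, because $a_k\to\infty$. By Lemma 2, the event $S_k^i\ge y'k$ has probability at most $\exp(-\kappa\log^{1/2+\alpha}k)$ for some $\kappa>0$. Lemma 1(b) now gives

$$E(q_k^i)\le O(k^{-2})+\frac{\log^5k}{k}\exp\big(\sqrt{\log k}-\kappa\log^{1/2+\alpha}k\big).$$

This is summable, so $R_T=D\sum_{k\le T}\epsilon_k+O(1)$.

Stepsizes with non-increasing $\gamma_k$ and $O(\log^{3/2}T)$ regret on every instance would satisfy the hypothesis of Theorem 3 for every $h$. That theorem would then give $R_T/\log^{3/2}T\to\infty$, a contradiction. □

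## 6. SOFTMIX WITH LOSSES

Later versions of EXP3, such as those in [10, 11], apply importance sampling to losses. In (1), this amounts to using

$$\hat X_k^i=1-(1-X_k^i)I_k^i/\phi_k^i. \tag{15}$$

A pull can now only lower the score of an arm relative to the others. The regret improves, but it remains above that of SAMWMIX.

***Theorem* 5** — *Use (15) in (1).*

*(a) For each $d>0$, there are non-increasing stepsizes with $R_T=O(\log T\log\log T)$ on every instance with $\Delta\ge d$.*

*(b) Let arm 1 always pay $1/2$ and let the other arms pay $0$. Then all non-increasing stepsizes $\gamma_k,\eta_k$ give $R_T=\Omega(\log T\log\log T)$.*

PROOF : (a) Let $a=2/d$ and $g=d/8$. For large $k$, take $\eta_k=a\log k/k$ and $c_k=80g^{-2}\log\log k$. Choose the initial stepsizes so that both sequences are non-increasing. Inequalities (2) and (4) remain valid.

We repeat the proof of Lemma 1(a) and (b) with two changes. First, for $\delta=1$ the right side of (6) is now at most $(\log n)^{-16J}\le n^{-4}$. Second, while arm 1 leads, $Y_k^i$ rises by at most $1+K$ per step, so $x_i/\epsilon_k$ can be replaced by $K$ in (8). It follows that $kw_k^i\le\log^5k$ for all $i\ne1$, except with probability $O(k^{-2})$.

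By (4), both $S_k^1$ and $S_k^i$ are within $gk$ of their means, except with probability $4\log^{-20}k$. When they are, $w_k^i\le k^{-1-ag}$. Thus

$$E(q_k^i)\le O(k^{-2})+k^{-1-ag}+\frac{4}{k\log^{15}k}.$$

This is summable, and $\sum_{k\le T}\epsilon_k=O(\log T\log\log T)$.

(b) Let $V_k^i=k-1-S_k^i$ be the estimated total loss, which is non-negative and non-decreasing. Let $N_T=2R_T$ be the expected number of suboptimal pulls. We may assume $N_T\le\log^2T$.

With probability at least $1/2$, we have $V_{2k}^2\le4k$. In that case $\phi_s^2\ge e^{-4k\eta_k}/K$ throughout $[k,2k)$. Hence $N_{2k}\ge ke^{-4k\eta_k}/(2K)$, which gives

$$\eta_k\ge\frac{\log k}{8k}\qquad(\sqrt T\le k\le T/2). \tag{16}$$

We show that every interval $[n/2,9n]\subset[\sqrt T,T/2]$ contains at least $(\log\log n)/600$ suboptimal pulls in expectation. There are $\Omega(\log T)$ disjoint intervals of this kind, so this suffices. If $n\gamma_n>(\log\log n)/128$, the uniform steps in $[n/2,n)$ already supply these pulls.

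Otherwise, with probability at least $\frac12\log^{-1/8}n$, we have $V_n^2\le2n$ and no step of $[n,9n)$ is uniform. Condition on this event. Arms in this interval are then drawn from $q_k$, and $\phi_k^2\ge q_k^2/2$.

Let $H=\lfloor\log^{1/4}n\rfloor$. Observe the interval $[n,9n)$ up to and including its $H$-th suboptimal pull, or to its end if there are fewer. Whenever arm 1 does not lead, a suboptimal pull has probability at least $1/K$. So the expected number of such observed steps is at most $KH$.

Call a step *faint* if $q_k^2\le2H/n$. The observed steps split into at most $H$ runs, in each of which every pull except possibly the last is of arm 1. Within a run, $G_k^2$ decreases by at least $1/2$ per step. If $k<k'$ are steps of one run at which arm 1 leads, monotonicity of $\eta$ gives

$$w_{k'}^2\ge w_k^2\exp\big(\eta_{9n}(k'-k)/2\big).$$

At a faint step where arm 1 leads, $q_k^2\le w_k^2\le2KH/n$. Summing a geometric series and using (16), these steps contribute $O(H/\log n)$ per run to $\sum_kq_k^2$. The expected number of observed faint steps that pull arm 2 is thus

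$$O(H^2/\log n)+2KH^2/n=o(1).$$

So with conditional probability $1-o(1)$, no observed faint step pulls arm 2, and arm 1 fails to lead at fewer than $n$ observed steps.

On this event there must be at least $H$ suboptimal pulls. If there were fewer, the whole interval would be observed. Each pull of arm 2 would add at most $n/H$ to its estimated loss, so $V_k^2\le3n$ throughout. But $V_k^1\ge(k-n-H)/2>3n$ on $[8n,9n)$. Arm 1 would then fail to lead at $n$ steps, a contradiction.

The expected number of suboptimal pulls is therefore at least $\frac14H\log^{-1/8}n\ge\log\log n$. □

## 7. CONCLUSIONS AND FUTURE DIRECTIONS

With non-increasing stepsizes and a known gap bound $d\le1/16$, the three exponents compare as follows.

| Exponent | Regret | Source |
|---|---|---|
| Stepsize inside the sum (SAMWMIX) | $O(\log T)$ | [1] |
| Stepsize outside, estimated losses | best order $\log T\log\log T$ | Theorem 5 |
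| Stepsize outside, estimated rewards (SOFTMIX) | best order $\log^{3/2}T$ | Theorems 1 and 3 |

These results are asymptotic. The bounded terms depend on the instance, and we make no claim about short horizons.

Three questions remain open. The first is the regret at $b=b^*$. The second is the dependence of the best exploration constant on $d$, which Theorems 1 and 3 place between the orders $d^{-1/2}$ and $d^{-3/2}$. The third is the best regret of (1) when $\gamma_k$ may increase or the stepsizes depend on the observations, since our lower bounds cover neither case.

## REFERENCES

1. M. S. Abdulla and S. Bhatnagar, Multi-armed bandits based on a variant of simulated annealing, *Indian J. Pure Appl. Math.*, **47** (2016), 195-212.
2. I. Amir, I. Attias, T. Koren, R. Livni and Y. Mansour, Prediction with corrupted expert advice, in: *Advances in Neural Information Processing Systems* (2020).
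3. P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, The nonstochastic multiarmed bandit problem, *SIAM Journal on Computing*, **32** (2002), 48-77.
4. N. Cesa-Bianchi and P. Fischer, Finite-time regret bounds for the multiarmed bandit problem, in: *Proc. 15th International Conference on Machine Learning* (1998).
5. N. Cesa-Bianchi, C. Gentile, G. Lugosi and G. Neu, Boltzmann exploration done right, in: *Advances in Neural Information Processing Systems* (2017).
6. A. Dembo and O. Zeitouni, *Large deviations techniques and applications*, 2nd edition, Springer (1998).
7. D. A. Freedman, On tail probabilities for martingales, *Annals of Probability*, **3** (1975), 100-118.
8. T. Jin, J. Liu and H. Luo, Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms, arXiv:2302.13534 (2023).
9. F. Orabona and D. Pál, Scale-free online learning, *Theoretical Computer Science*, **716** (2018), 50-69.
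10. Y. Seldin and G. Lugosi, An improved parametrization and analysis of the EXP3++ algorithm for stochastic and adversarial bandits, in: *Proc. Conference on Learning Theory* (2017).
11. Y. Seldin and A. Slivkins, One practical algorithm for both stochastic and adversarial bandits, in: *Proc. 31st International Conference on Machine Learning* (2014).
12. A. Soleymani, G. Farina and P. Jaillet, Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader, arXiv:2609.09466 (2026).
13. J. Zimmert and Y. Seldin, Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits, *Journal of Machine Learning Research*, **22**(28) (2021), 1-49.
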